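# ON SAMPLING WITH EXACT MARGINS FROM A FITTED TWO-WAY TABLE

Claude

*Autonomous unpublished manuscript*

This paper extends Hájek's variance approximation and central limit theorem to samples whose sizes are fixed in two crossed stratifications, with no condition on the number of strata. The design is a two-way form of Sampford's. It applies to any fitted table that has integer margins and respects the population counts. Regard the strata as the nodes of an electrical network in which the conductance of a cell is the distance of its fitted count from the nearer of its bounds. Let $R$ be the largest effective resistance from a reference stratum. If $R<1/2$, the variance of every Horvitz–Thompson estimator lies between $1-4R$ and $(1-2R)^{-1}$ times the weighted residual sum of squares after row and column effects. If $R\to0$ and Lindeberg's condition holds, the estimator is asymptotically normal. In general, no design can improve the order of the error or dispense with $R\to0$.

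*Key words and phrases.* Two-way stratification, controlled selection, Sampford sampling, dependent rounding, effective resistance, central limit theorem.

**1. Introduction.** This paper shows how a sample can be drawn from a fitted two-way table so that both margins are met exactly and the usual large-sample inference is valid. Winkler (1990, Section 3) applied Dykstra's (1985) procedure to a population stratified by two variables. The result is a table of expected sample counts $n_{ij}$ with prescribed margins and with $0\le n_{ij}\le N_{ij}$, the population counts. The $n_{ij}$ are not integers. To use the table, one needs a random sample having these expected counts and these margins, and one needs the variance and distribution of the resulting estimates. We take the table as given, however it was computed.

Designs with the right expectations and margins have long been available [Cox (1987), Deville and Tillé (2004), Gandhi, Khuller, Parthasarathy and Srinivasan (2006); see also Winkler (2001)]. Much less is known about their precision. For one stratum, Hájek (1964) obtained the asymptotic variance and normality of rejective sampling, and Víšek (1979) treated the design of Sampford (1967). For several constraints, Deville and Tillé (2005) proposed a residual variance formula on the basis of an assumed normal approximation. Chekuri, Vondrák and Zenklusen (2011) and Bansal (2019) control general linear statistics, but respectively shrink the inclusion probabilities and allow the margins to be missed. Related asymptotic results with exact constraints use more structure. Isaev, McKay and Zhang (2023), in counting Eulerian orientations, assume expansion and degrees exceeding $\log^8$ of the number of vertices. Duan, Lyu and Powell (2026) obtain normal limits for tables with converging margins and costs. We know of no earlier result of the present kind that is uniform over all tables and all study variables.

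Let $U$ be the finite set of units and $V$ the set of strata, rows and columns together. Unit $e$ lies in row $i(e)$ and column $j(e)$ and has inclusion probability $\pi_e$. In Winkler's setting $\pi_e=n_{ij}/N_{ij}$, but we allow $\pi_e$ to vary within a cell. We assume that the $\pi_e$ have an integer sum in every stratum. Units with $\pi_e\in\{0,1\}$ are set aside, as are strata left with no units. The remaining units are the edges of a bipartite multigraph on $V$, which we take to be connected; otherwise its components are sampled independently.

Let $\Omega$ be the set of $x\in\{0,1\}^U$ having the same stratum sums as $\pi$. It is nonempty by the integrality theorem for flows. We write $\delta_u$ for the unit vector at $u\in V$, and put
$$v_e=\pi_e(1-\pi_e),\qquad c_e=\min(\pi_e,1-\pi_e),\qquad b_e=\delta_{i(e)}-\delta_{j(e)}.$$

For $a\in\mathbb R^U$, let $X=X_a=\sum_e a_e(x_e-\pi_e)$. When $a_e=y_e/\pi_e$, this is the error of the Horvitz–Thompson estimator of $\sum y_e$. Put $\|a\|_v^2=\sum v_ea_e^2$ and $d(a)=\sum v_ea_eb_e$. The residual variance formula is
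$$Q(a)=\min_{h\in\mathbb R^V}\sum_e v_e\,(a_e-h_{i(e)}-h_{j(e)})^2. \tag{1.1}$$
The vector $z$ of residuals in (1.1) satisfies $d(z)=0$ and $Q(a)=\|z\|_v^2$, and $X_a=X_z$ on $\Omega$.

Fix any stratum $o$. Let $\mathcal D(g)=\sum_e c_e(b_e\cdot g)^2$, and let $R$ be the least constant such that
$$(g(u)-g(o))^2\le R\,\mathcal D(g)\quad\text{for all }u\in V,\ g\in\mathbb R^V. \tag{1.2}$$
Thus $R$ is the largest effective resistance from $o$. In Winkler's setting, cell $(i,j)$ has conductance $\min(n_{ij},N_{ij}-n_{ij})$. Our main result is that, for the design of Section 2 and $R<1/2$,
$$(1-4R)\,Q(a)\ \le\ \operatorname{Var}X_a\ \le\ \frac{Q(a)}{1-2R}\qquad\text{for every }a. \tag{1.3}$$
Nothing else is assumed about the number of strata, the empty cells or the inclusion probabilities. With one row and one column, $R\to0$ is equivalent to Hájek's condition $\sum v_e\to\infty$.

The proof uses the following form of the matrix-tree theorem [Forman (1993); see also Kenyon (2011)].

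THEOREM 1.1 (Forman). *Let the edges $e$ of a loopless directed multigraph on $V$ run from $e^-$ to $e^+$ and carry numbers $f_e$ and $\zeta_e$. Delete the rows and columns indexed by $A\subseteq V$ from the matrix $\sum_e f_e\delta_{e^-}(\delta_{e^-}-\zeta_e\delta_{e^+})^T$. The remaining determinant is*
$$\sum_S\ \prod_{e\in S}f_e\ \prod_{\text{cycles }C\subseteq S}\Big(1-\prod_{e\in C}\zeta_e\Big),$$
*where $S$ ranges over the choices of one outgoing edge at each vertex outside $A$.*

Section 2 describes the design and a procedure for drawing it. Section 3 proves (1.3), Section 4 proves the normal limit and Section 5 gives examples. Our results concern two stratifications and this particular design. We make no claim for the maximum entropy design or the cube method.

**2. The procedure.** Given $x\in\Omega$, direct $e$ from its row to its column if $x_e=0$, and from its column to its row if $x_e=1$. Give it weight $f_e=|\pi_e-x_e|\ge c_e$. Since $x$ and $\pi$ have the same margins, the weights entering and leaving each stratum are equal. The digraph is therefore strongly connected, and
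$$L=\sum_e f_e\,\delta_{e^-}(\delta_{e^-}-\delta_{e^+})^T$$
has zero row and column sums.

Let $\tau_A$ be the determinant of $L$ with $A$ deleted, with $\tau_V=1$. By Theorem 1.1, it is the total weight of the spanning forests directed toward $A$. The number $\tau=\tau_{\{u\}}$ is positive and does not depend on $u$, since all cofactors of $L$ are equal. The design is
$$p(x)=\frac1Z\,\tau(x)\prod_e\frac1{f_e}\ \propto\ \tau(x)\prod_e\pi_e^{x_e}(1-\pi_e)^{1-x_e},\qquad x\in\Omega. \tag{2.1}$$
For one row and one column, $\tau=\sum x_e(1-\pi_e)$, which gives Sampford's design.

The distribution (2.1) is not new. Niazadeh, Paes Leme and Schneider (2023, 2024) obtained it in their work on Bernoulli factories, proved that its mean is $\pi$ and noted the connection with Sampford. Our contribution is the analysis of its fluctuations.

A *cycle* will mean a simple directed cycle, possibly of length two. Let $x^C\in\Omega$ be the sample obtained by changing the status of every unit on the cycle $C$. This reverses $C$. Put
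$$w_e=(1-2x_e)a_e,\qquad w(C)=\sum_{e\in C}w_e,\qquad \nabla_CF(x)=F(x^C)-F(x).$$
Then $\nabla_CX=w(C)$ and $\sum_e f_ew_e=-X$.

For vertex-disjoint cycles $C_1,\dots,C_k$ that avoid $A$, let $A'$ consist of $A$ and their vertices, and define
$$\lambda_A(C_1,\dots,C_k)=\frac{\tau_{A'}}{\tau}\prod_{e\in C_1\cup\dots\cup C_k}f_e .$$
For other tuples the value is $0$. We write $\lambda=\lambda_\varnothing$ and $\nu=\lambda_{\{o\}}$. Sums over several cycles are over ordered tuples, and we abbreviate $w(C),w(C'),w(C'')$ to $w,w',w''$.

LEMMA 2.1. (i) *The product $p(x)\lambda_A(C_1,\dots,C_k)$ is unchanged when any one of the cycles is reversed.*

(ii) *For every $e$, $\sum_{C\ni e}\lambda(C)=f_e$. Consequently $\sum\lambda(C)w=-X$.*

PROOF. The product equals $Z^{-1}\tau_{A'}$ times the product of $1/f_e$ over units off the cycles. The forests counted by $\tau_{A'}$ contain no unit of the cycles, which proves (i). Adding $e$ to a spanning tree directed toward $e^-$ produces a cycle through $e$ together with a forest directed toward that cycle. This correspondence is bijective, which proves (ii). □

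The decomposition in (ii) is the one found by Qian and Qian (1982). Part (i) will be used through the following **reversal rule**. Consider the expectation of a sum, with weights $\lambda_A(C_1,\dots,C_k)$, of $F(x)$ times a product of powers of the $w(C_l)$. If $w(C_l)$ occurs to an odd power, then $F$ may be replaced by $-\frac12\nabla_{C_l}F$. The rule may be applied to several cycles in turn. In particular, the expectation vanishes if $F=1$ and some power is odd.

Define
$$\Gamma=\sum\lambda(C)w^2,\qquad \mathcal E(F,F')=\tfrac12E\sum\lambda(C)\,\nabla_CF\,\nabla_CF'.$$
Part (ii) and the reversal rule give
$$EX=0,\qquad E[XF]=\mathcal E(X,F),\qquad E\Gamma=2\operatorname{Var}X. \tag{2.2}$$
The first identity says that the inclusion probabilities are exactly $\pi$. To draw the sample we use

THE EXCHANGE ALGORITHM.

*Initialization.* Start from any $x\in\Omega$.

*Iteration.* Each unit $e$ is selected at rate $f_e$. When $e$ is selected, run the random walk with weights $f$ from $e^+$ until it reaches $e^-$, erasing loops as they form. Together with $e$, the remaining path is a cycle $C$. Replace $x$ by $x^C$ with probability $1/|C|$.

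By Wilson (1996), the path is distributed as the path from $e^+$ in a weighted random spanning tree directed toward $e^-$. It therefore produces $C$ with probability $\lambda(C)/f_e$. Thus $x$ moves to $x^C$ at rate $\lambda(C)$. By Lemma 2.1, the chain is reversible for $p$, with Dirichlet form $\mathcal E$.

THEOREM 2.1. *For every $\pi$, the exchange algorithm has spectral gap exactly $1$.*

PROOF. By (2.2), the $X_a$ are eigenfunctions with eigenvalue $1$. We must show that $\operatorname{Var}F\le\mathcal E(F,F)$ for every $F$. The argument is a form of the Brunn–Minkowski inequality; compare Izmestiev (2010).

Take $\theta\in\mathbb R^U$ modulo the vectors $(h_{i(e)}+h_{j(e)})$. For any spanning tree, each class has one representative vanishing on the tree. The remaining coordinates define a Lebesgue measure. It does not depend on the tree, because the changes of coordinates and their inverses have integer entries.

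Let $H(\theta)=\max_xX_\theta(x)$. Given $x$, assign costs $y_e=(2x_e-1)\theta_e$, so that $X_\theta(x)=\sum f_ey_e$. Any other sample is obtained by reversing edge-disjoint cycles. Hence $x$ is a maximizer precisely on the cone $K_x$ where every cycle has cost $y(C)\ge0$.

Changing the representative adds a potential difference to $y$. Using shortest distances to $o$, we can make $y$ nonnegative and zero on a spanning tree directed toward $o$. Outside a null set that tree is unique. Thus $K_x$ is a union of orthants indexed by these trees, and
$$\int_{K_x}e^{-H}=\tau\prod_e f_e^{-1}=Zp(x).$$
In the same way, the face $y(C)=0$ is a union of orthants indexed by the forests directed toward $C$. With $y(C)$ as transverse coordinate, the integral of $e^{-H}$ over this face is $Zp(x)\lambda(C)$.

By Prékopa's (1973) theorem that marginals of log-concave functions are log-concave,
$$J(s)=\int\exp\Big(-\max_x\,[X_\theta(x)-sF(x)]\Big)\,d\theta$$
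is log-concave. On $K_x$ the integrand is $e^{-H+sF(x)-\gamma}$, where $0\le\gamma=O(|s|)$, and $\gamma=0$ unless some cycle has cost $O(|s|)$. The part of $K_x$ on which two cycles have such costs has $e^{-H}$-mass $O(s^2)$ and may be neglected. Where only $C$ has such a cost, $\gamma=(-s\nabla_CF-y(C))_+$. Integrating over $y(C)\ge0$ and pairing each cycle with its reversal gives
$$J(s)/Z=Ee^{sF}-\tfrac12s^2\mathcal E(F,F)+o(s^2).$$
The coefficient of $s^2$ in $\log J(s)$ is nonpositive, which is the desired inequality. □

Let $c=\min c_e$. Since $1\le Zp(x)\le(2/c)^{|U|}$, we have $p(x)\ge(c/4)^{|U|}$. The algorithm is therefore within $\varepsilon$ of $p$ in variation after time $O(|U|\log(1/c)+\log(1/\varepsilon))$. The total selection rate never exceeds $|U|$.

**3. The variance.** We first derive an exact formula. For nonempty $A$, let $G_A$ be the inverse of $L$ with $A$ deleted, extended by zeros, and let $G=G_{\{o\}}$. Put
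$$B_k=\sum_e f_ew_e^k\,\delta_{e^-}\delta_{e^+}^T,\qquad s_k=\mathbf 1^TB_k\mathbf 1,\qquad \alpha=B_1\mathbf 1,\qquad\beta=B_1^T\mathbf 1.$$
Then $s_1=-X$ and
$$s_2=2\|a\|_v^2+\sum_e(1-2\pi_e)a_e^2(x_e-\pi_e). \tag{3.1}$$

THEOREM 3.1. *For every $\pi$ and every $a$,*
$$\operatorname{Var}X=\|a\|_v^2+E[\beta^TG\alpha]-\tfrac12E\sum\nu(C)w^2. \tag{3.2}$$

PROOF. Let $B(t)=\sum_{k\ge1}t^kB_k/k!$ and $L(t)=L-B(t)$. This is the matrix of Theorem 1.1 with $\zeta_e=e^{tw_e}$. Grouping the terms of that theorem by their cycles gives
$$\frac{\det L(t)_{V\setminus A}}{\tau}=\frac{\tau_A}{\tau}+\sum_{k\ge1}\frac1{k!}\sum\lambda_A(C_1,\dots,C_k)\prod_{l=1}^k\big(1-e^{tw(C_l)}\big). \tag{3.3}$$
Write $\Delta(t)$ for this expression when $A=\varnothing$, and $D(t)$ when $A=\{o\}$. Then $\Delta(0)=0$, $D(0)=1$ and
$$\ell:=-D'(0)=\sum\nu(C)w.$$

Add all other rows of $L(t)$ to row $o$, and then all other columns to column $o$. Since $L\mathbf 1=0$ and $\mathbf 1^TL=0$, the Schur complement formula gives, for small $t$,
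$$\Delta(t)=-D(t)m(t),\qquad m(t)=\mathbf 1^TB(t)\mathbf 1+\mathbf 1^TB(t)G(t)B(t)\mathbf 1. \tag{3.4}$$
Here $G(t)=G+tGB_1G+O(t^2)$ is the inverse of $L(t)$ with $o$ deleted. We have $m(0)=0$, $m'(0)=-X$ and
$$m_2:=m''(0)=s_2+2\beta^TG\alpha.$$
Computing $\Delta''(0)$ from (3.3) and from (3.4) yields
$$\Gamma=m_2+2\ell X+\sum\lambda(C,C')ww'. \tag{3.5}$$
By the reversal rule, the last term has expectation zero and $E[\ell X]=-\frac12E\sum\nu(C)w^2$. Now use (2.2) and (3.1). □

The matrix $G$ depends on the whole sample. However, it can be bounded for every sample at once. Balance at each stratum gives
$$g^TLg=\tfrac12\sum_e f_e(b_e\cdot g)^2\ge\tfrac12\mathcal D(g).$$
Hence
$$\mathcal D(g)\le2\,g\cdot y\qquad\text{whenever }g=G_Ay. \tag{3.6}$$

THEOREM 3.2. *If $R<1/2$, then* (1.3) *holds for every $a$.*

PROOF. Let $\kappa<\infty$ be the least constant such that $\operatorname{Var}X_a\le\kappa\|a\|_v^2$ for all $a$. Applying this coordinatewise, for vectors $y_e$ in any Euclidean space we have
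$$E\Big|\sum_e(x_e-\pi_e)y_e\Big|^2\le\kappa\sum_e v_e|y_e|^2. \tag{3.7}$$
Checking the cases $x_e=0$ and $x_e=1$ shows that
$$\begin{aligned}\alpha&=d(a)-\sum_e(x_e-\pi_e)a_e\big(\pi_e\delta_{i(e)}+(1-\pi_e)\delta_{j(e)}\big),\\ \beta&=-d(a)-\sum_e(x_e-\pi_e)a_e\big(\pi_e\delta_{j(e)}+(1-\pi_e)\delta_{i(e)}\big).\end{aligned}\tag{3.8}$$

Replace $a$ by its residual vector, so that $d(a)=0$ and $\|a\|_v^2=Q(a)=:Q$. Consider the Euclidean seminorm
$$|y|_o=\sup\{y\cdot g:\ g(o)=0,\ \mathcal D(g)\le1\}.$$
By (1.2), $|\delta_u|_o^2\le R$ for every $u$. By (3.7) and (3.8), both $E|\alpha|_o^2$ and $E|\beta|_o^2$ are at most $\kappa RQ$. By (3.6), $\mathcal D(G\alpha)^{1/2}\le2|\alpha|_o$. Therefore
$$E|\beta^TG\alpha|\le2E\big[|\alpha|_o|\beta|_o\big]\le2\kappa RQ.$$
The last sum in (3.2) is nonnegative, so $\operatorname{Var}X\le(1+2\kappa R)Q$. Passing to residuals does not increase $\|a\|_v$. It follows that $\kappa\le1+2\kappa R$, that is, $\kappa\le(1-2R)^{-1}$. This proves the upper bound.

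For the lower bound, let $A$ be nonempty with $o\notin A$, and put $g=G_A\delta_o$. Since $g$ vanishes somewhere, (1.2) and (3.6) give $g(o)^2\le R\mathcal D(g)\le2Rg(o)$. By Cramer's rule, $g(o)=\tau_{A\cup\{o\}}/\tau_A$. Consequently,
$$\nu(C_1,\dots,C_k)\le2R\,\lambda(C_1,\dots,C_k). \tag{3.9}$$
The term subtracted in (3.2) is thus at most $R\,E\Gamma=2R\operatorname{Var}X$. We obtain
$$\operatorname{Var}X\ge\frac{1-2\kappa R}{1+2R}\,Q\ge\frac{1-4R}{1-4R^2}\,Q.$$
This proves the lower bound when $R\le1/4$. For larger $R$ it is trivial. □

**4. The normal limit.** We apply Stein's (1986) method of exchangeable pairs to the exchange algorithm. This requires fourth moments, which we bound by an argument like the one for $\kappa$. Throughout this section $R\le1/4$, so that $\kappa\le2$. The symbol $\lesssim$ denotes inequality up to an absolute constant.

Let $M$ be the positive definite matrix of the form $\mathcal D(g)+g(o)^2/R$. For a vector $y$, let $|y|=(y^TM^{-1}y)^{1/2}$. For a matrix $B$, let $|B|$ be the Hilbert–Schmidt norm of $M^{-1/2}BM^{-1/2}$. For random $Y$, write $\|Y\|_q=(E|Y|^q)^{1/q}$. For all $u$, all $a$ and all nonempty $A$,
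$$|\delta_u|^2\le2R,\qquad|d(a)|\le\|a\|_v,\qquad\|M^{1/2}G_AM^{1/2}\|_{\rm op}\le4. \tag{4.1}$$
The first inequality follows from (1.2), and the second from Cauchy–Schwarz and $v_e\le c_e$. For the third, $g=G_Ay$ vanishes somewhere, so $g^TMg\le2\mathcal D(g)\le4g\cdot y$.

For nonempty $A$, let $D_A(t)=\det L(t)_{V\setminus A}/\tau_A$. Differentiating $\log D_A$ twice and using (4.1) gives
$$\big|D_A''(0)-D_A'(0)^2\big|=\big|\operatorname{tr}(G_AB_2)+\operatorname{tr}(G_AB_1G_AB_1)\big|\le\Theta, \tag{4.2}$$
where $\Theta=8Rs_2+16|B_1|^2$. Finally, put
$$\|a\|_*^4=\|a\|_v^4+\sum_e v_ea_e^4,\qquad T=E\sum\lambda(C,C')w^2w'^2.$$

LEMMA 4.1. *There is an absolute constant $R_0>0$ such that, if $R\le R_0$, then for every $a$*
$$\|X\|_4\lesssim\|a\|_*,\qquad T\lesssim R\|a\|_*^4,$$
$$\|\alpha-d(a)\|_4+\|\beta+d(a)\|_4+\|B_1\|_4\lesssim\sqrt R\,\|a\|_*.$$

PROOF. Let $K$ be the least number, not less than $1$, such that $\|X_a\|_4\le K\|a\|_*$ for all $a$. Take $\|a\|_*=1$.

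Suppose $Y=\sum(x_e-\pi_e)y_e$, with Euclidean vectors satisfying $|y_e|\le\rho|a_e|$. Apply the definition of $K$ to $\langle\xi,Y\rangle$ and average the fourth power over a standard Gaussian vector $\xi$. This gives $\|Y\|_4\le\rho K$. By (3.8),
$$\|\alpha-d(a)\|_4+\|\beta+d(a)\|_4\lesssim\sqrt RK. \tag{4.3}$$
Writing $i,j$ for $i(e),j(e)$, we also have
$$B_1=\sum_e v_ea_e\big(b_e\delta_i^T-\delta_ib_e^T\big)-\sum_e(x_e-\pi_e)a_e\big(\pi_e\delta_i\delta_j^T+(1-\pi_e)\delta_j\delta_i^T\big).$$
Applying the second inequality of (4.1) to each coordinate of $a_eM^{-1/2}\delta_{i(e)}$ gives $|\sum v_ea_eb_e\delta_i^T|^2\le2R$. Hence
$$|EB_1|\lesssim\sqrt R,\qquad\|B_1-EB_1\|_4\lesssim RK. \tag{4.4}$$

We next bound $T$. If $A$ is the vertex set of $C$, then (3.3) gives
$$\lambda(C)D_A''(0)=-\sum_{C'}\lambda(C,C')w'^2+\sum_{C',C''}\lambda(C,C',C'')w'w''.$$
Multiply by $w^2$, sum over $C$ and take expectations. The last term vanishes by the reversal rule. Since $D_A''(0)\ge-\Theta$ by (4.2), we obtain
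$$T\le E[\Gamma\Theta]. \tag{4.5}$$

The generator of the exchange algorithm maps $X^2$ to $\Gamma-2X^2$. Thus
$$E[\Gamma F]=2E[X^2F]-\mathcal E(X^2,F).$$
Let $Y$ be another statistic of the form $X_{a'}$. By (2.2), $E[\Gamma Y]=E[X^2Y]$. Together with (3.1), this gives $E[\Gamma s_2]\lesssim K^2$.

The inequality $(s^2-t^2)^2\le\frac43(s-t)(s^3-t^3)$ and (2.2) give $\mathcal E(Y^2,Y^2)\le\frac43EY^4$. By Cauchy–Schwarz,
$$E[\Gamma Y^2]\lesssim\|X\|_4^2\|Y\|_4^2.$$
Gaussian averaging extends this to vector-valued $Y$. Taking $Y=B_1-EB_1$ and using (4.4) and (4.5), we conclude that
$$T\lesssim RK^4. \tag{4.6}$$

It remains to bound $K$. We have $EX^4=\mathcal E(X,X^3)\le\frac32E[\Gamma X^2]$. Multiply (3.5) by $X^2$. The reversal rule gives $E[\ell X^3]\le0$, and it shows that the last term contributes $T/2$. Also $\|m_2\|_2\lesssim1+RK^2$, by (3.1), (4.1) and (4.3). Therefore
$$EX^4\le\tfrac32E[m_2X^2]+\tfrac34T\lesssim K^2+RK^4.$$
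Taking the supremum over $a$ gives $K^4\lesssim K^2+RK^4$. For sufficiently small $R$, this implies $K\lesssim1$. The assertions follow from (4.3), (4.4) and (4.6). □

THEOREM 4.1. *Consider any sequence of populations, inclusion probabilities and vectors $a$, with residuals $z$ and $Q=Q(a)>0$. Assume that $R\to0$ and that*
$$\frac1Q\sum_{e:\,|z_e|>\eta\sqrt Q}v_ez_e^2\to0\qquad\text{for every }\eta>0. \tag{4.7}$$
*Then, under the design* (2.1), *$X_a/\sqrt Q$ converges in distribution to the standard normal law.*

PROOF. Normalize so that $Q=1$. Choose $\eta\to0$ slowly enough that the sum in (4.7) is at most $\eta^2$. Redefine $a_e=z_e\mathbf 1\{|z_e|\le\eta\}$. Then $\|z-a\|_v\le\eta$, so $\operatorname{Var}(X_z-X_a)\le2\eta^2$. It suffices to treat $X=X_a$.

We have $\|a\|_v\to1$, $\|a\|_*\lesssim1$ and $|d(a)|=|d(z-a)|\le\eta$. Put $\varepsilon=\eta+\sqrt R$. Lemma 4.1 and (3.1) give
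$$\|\alpha\|_4+\|\beta\|_4\lesssim\varepsilon,\qquad\big\|m_2-2\|a\|_v^2\big\|_2\lesssim\varepsilon,\qquad\|\Theta\|_2+T\lesssim R.$$
By (3.3),
$$D''(0)=-\sum\nu(C)w^2+\sum\nu(C,C')ww'.$$
The reversal rule and (3.9) yield $E[X^2D''(0)]\le RT$. Hence, by (4.2),
$$E[X^2\ell^2]\le RT+E[X^2\Theta]\lesssim R. \tag{4.8}$$

We now show that $W=E\sum\lambda(C)w^4$ is small. By (3.3),
$$\Delta'''(0)=-\sum\lambda(C)w^3+3\sum\lambda(C,C')w^2w'-\sum\lambda(C,C',C'')ww'w''.$$
The reversal rule gives $E[X\Delta'''(0)]=\frac12W-\frac32T$. On the other hand, (3.4) gives
$$\Delta'''(0)=3XD''(0)+3\ell m_2-m'''(0),$$
where
$$m'''(0)=s_3+3\beta^TGB_2\mathbf 1+3\mathbf 1^TB_2G\alpha+6\beta^TGB_1G\alpha.$$

Since $s_3=-\sum a_e^3(x_e-\pi_e)$, we have $\|s_3\|_2\lesssim\eta^2$. Both $|B_2\mathbf 1|$ and $|B_2^T\mathbf 1|$ are at most $\sqrt{2R}\,s_2$. Thus (4.1), Lemma 4.1 and Hölder's inequality give $E|Xm'''(0)|\lesssim\varepsilon$. By (4.8), $E|X\ell m_2|\lesssim\sqrt R$. Using again $E[X^2D''(0)]\le RT$, we find that $W\lesssim\varepsilon$. Consequently,
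$$E\sum\lambda(C)|w|^3\le(W\,E\Gamma)^{1/2}\lesssim\sqrt\varepsilon.$$

Let $\varphi(t)=Ee^{itX}$. By (2.2) and Taylor's formula,
$$\varphi'(t)=i\,\mathcal E(X,e^{itX})=-\frac t2E[\Gamma e^{itX}]+O(t^2\sqrt\varepsilon).$$
Substitute (3.5) for $\Gamma$. In $E[\Gamma e^{itX}]$, the first term contributes $2\|a\|_v^2\varphi(t)+O(\varepsilon)$. The second contributes $O(\sqrt R)$, by (4.8). Two applications of the reversal rule bound the third by $t^2T/4$. Thus $\varphi'(t)+t\varphi(t)\to0$ uniformly on bounded intervals. Since $\varphi(0)=1$, it follows that $\varphi(t)\to e^{-t^2/2}$. □

The variance can be estimated from the sample. For vectors $y$ with sum zero, put $|y|_v^2=y^T(\sum v_eb_eb_e^T)^+y$, so that $Q(a)=\|a\|_v^2-|d(a)|_v^2$. Define
$$\widehat Q=\sum_ex_e(1-\pi_e)a_e^2-\Big|\sum_ex_e(1-\pi_e)a_eb_e\Big|_v^2.$$

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, suppose also that $\|a\|_v^2=O(Q)$. Then $\widehat Q/Q\to1$ in probability, and $X_a/\widehat Q^{1/2}$ is asymptotically standard normal.*

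PROOF. Take $Q=1$. Since $v_e\ge c_e/2$ and effective resistance is a metric, $|b_e|_v^2\le4R$. By (3.7), the vector in the second term of $\widehat Q$ differs from its mean $d(a)$ by $O(\sqrt R)$ in root mean square.

Also $|a_e-z_e|\le2\sqrt R\,\|a\|_v\to0$, so (4.7) holds with $a$ in place of $z$. In the first term of $\widehat Q$, the units with $|a_e|>\eta$ therefore have expected contribution $o(1)$. The contribution of the other units has variance $O(\eta^2)$. Since $\eta$ is arbitrary, the first term is $\|a\|_v^2+o(1)$ in probability. □

**5. Examples.** Suppose that every stratum has total conductance at least $d$. Let $\rho<1$ be the maximal correlation between row and column in the table of conductances. The normalized Laplacian then has spectral gap at least $1-\rho$, so
$$R\le\frac2{d(1-\rho)}.$$
For instance, take a $k\times k$ table with equal cells, a constant sampling fraction of at most $1/2$ and 20 sampled units per stratum. Then $R\le0.1$, and every variance lies between $0.6Q$ and $1.25Q$. This holds however large $k$ is, even when almost all cells receive no sample.

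The upper bound in (1.3) is nearly optimal for every table with small $R$. For any design on $\Omega$ with inclusion probabilities $\pi$, the correlation matrix of $x$ has trace $|U|$ and rank at most $|U|-|V|+1$. Hence some $a$ with $Q(a)>0$ has
$$\operatorname{Var}X_a\ge\frac{|U|}{|U|-|V|+1}\,Q(a)>Q(a).$$
Thus (2.1) minimizes the worst-case ratio of variance to $Q$ to within the factor $(1-2R)^{-1}$. For a single cell with an even number $N$ of units and $\pi_e=1/2$, we have $R=2/N$, and the displayed ratio is $(1-R/2)^{-1}$. No design can therefore replace the error of order $R$ in (1.3) by one of smaller order.

Large samples in every stratum are not a substitute for small $R$. Take $k\ge2$ rows and $k$ columns. Put an odd number $N$ of units in each cell $(i,i)$ and in each cell $(i,i+1)$, modulo $k$. Leave the other cells empty and let $\pi_e=1/2$. Every stratum has sample size $N$, and $R=k/N$.

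Let $a_e=1$ on the diagonal and $a_e=-1$ elsewhere. Then $Q=kN/2$, and (4.7) holds as $kN\to\infty$. The margins force all diagonal cells to have the same sample count. It follows that $X/\sqrt Q$ is always an odd multiple of $\sqrt{2R}$. Under every design with these margins and inclusion probabilities, $\operatorname{Var}X\ge2RQ$, and a normal limit is impossible unless $R\to0$.

Finally, Winkler's (1990) Table 3 shows the effect of the population bounds. Its first row takes 11 of 12 available units. Cell $(1,3)$ is at its bound and has conductance $0$, while cells $(1,2)$ and $(1,5)$ each have conductance $0.046$. Hence $R>10$, and (1.3) gives no information for that small table. The design, the algorithm and the exact formula (3.2) still apply to it.

## REFERENCES

BANSAL, N. (2019). On a generalization of iterated and randomized rounding. *Proc. 51st ACM Symp. Theory of Computing* 1125–1135.

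CHEKURI, C., VONDRÁK, J. and ZENKLUSEN, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. 22nd ACM–SIAM Symp. Discrete Algorithms* 1080–1097.

COX, L. H. (1987). A constructive procedure for unbiased controlled rounding. *J. Amer. Statist. Assoc.* **82** 520–524.

DEVILLE, J.-C. and TILLÉ, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika* **91** 893–912.

DEVILLE, J.-C. and TILLÉ, Y. (2005). Variance approximation under balanced sampling. *J. Statist. Plann. Inference* **128** 569–591.

DUAN, D., LYU, H. and POWELL, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

DYKSTRA, R. (1985). An iterative procedure for obtaining *I*-projections onto the intersection of convex sets. *Ann. Probab.* **13** 975–984.

FORMAN, R. (1993). Determinants of Laplacians on graphs. *Topology* **32** 35–46.

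GANDHI, R., KHULLER, S., PARTHASARATHY, S. and SRINIVASAN, A. (2006). Dependent rounding and its applications to approximation algorithms. *J. ACM* **53** 324–360.

HÁJEK, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* **35** 1491–1523.

ISAEV, M., MCKAY, B. D. and ZHANG, R.-R. (2023). Cumulant expansion for counting Eulerian orientations. arXiv:2309.15473.

IZMESTIEV, I. (2010). The Colin de Verdière number and graphs of polytopes. *Israel J. Math.* **178** 427–444.

KENYON, R. (2011). Spanning forests and the vector bundle Laplacian. *Ann. Probab.* **39** 1983–2017.

NIAZADEH, R., PAES LEME, R. and SCHNEIDER, J. (2023). Combinatorial Bernoulli factories. *Bernoulli* **29** 1246–1274.

NIAZADEH, R., PAES LEME, R. and SCHNEIDER, J. (2024). Bernoulli factories for flow-based polytopes. *SIAM J. Discrete Math.* **38** 726–742.

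PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

QIAN, M.-P. and QIAN, M. (1982). Circulation for recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **59** 203–210.

SAMPFORD, M. R. (1967). On sampling without replacement with unequal probabilities of selection. *Biometrika* **54** 499–513.

STEIN, C. (1986). *Approximate Computation of Expectations.* IMS, Hayward, Calif.

VÍŠEK, J. Á. (1979). Asymptotic distribution of simple estimate for rejective, Sampford and successive sampling. In *Contributions to Statistics* (J. Jurečková, ed.) 263–275. Reidel, Dordrecht.

WILSON, D. B. (1996). Generating random spanning trees more quickly than the cover time. *Proc. 28th ACM Symp. Theory of Computing* 296–303.

WINKLER, W. E. (1990). On Dykstra's iterative fitting procedure. *Ann. Probab.* **18** 1410–1415.

WINKLER, W. E. (2001). Multi-way survey stratification and sampling. Research Report Statistics 2001-01, U.S. Bureau of the Census.
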